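# The Exact Width of Two-Layer ReLU Networks under a Neural Tangent Margin - A Worst Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ labeled points that are separated with margin $\gamma$ by the Neural Tangent Kernel. Munteanu, Omlor, Song and Woodruff [ICML 2022] showed that gradient descent from a coupled initialization reaches logistic loss $\epsilon$ on a two-layer ReLU network of width $O(\gamma^{-2}\log(n/\delta))$, with failure probability $\delta$. For the same algorithm, assumption and number of iterations, and in every dimension, we reduce the width to

$$O\Big(\gamma^{-2}\log\big(1+\min\{\gamma\sqrt n,\,1/\epsilon\}\big)+\gamma^{-1}\log(1/\delta)\Big).$$

For constant $\delta$ this is always $O(\sqrt n/\gamma)$, a polynomial improvement whenever $n$ is polynomially smaller than $\gamma^{-2}$. For $n\ge\gamma^{-5}$ we prove an unconditional lower bound of $\Omega(\gamma^{-2}\log\min\{n,1/\epsilon\})$. It determines the optimal width of bias-free networks up to a constant factor, whatever the training algorithm. For the full range of $n$, we also determine up to a constant factor the width at which a random initialization retains half of the margin.

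## 1 Introduction

Many convergence proofs for neural networks compare the network with its linearization at a random starting point. In the limit of infinite width, this linearization is described by the Neural Tangent Kernel (NTK) [JGH18]. A basic question is how many neurons such a proof needs, and whether the learning problem itself needs as many.

For binary classification the answer depends on the NTK margin $\gamma$. Ji and Telgarsky [JT20] proved that a width of roughly $\gamma^{-8}\log n$ suffices. Munteanu et al. [MOSW22] lowered this to $O(\gamma^{-2}\log n)$ and proved an unconditional lower bound of $\Omega(\gamma^{-1})$. They also showed that their analysis cannot be improved as long as the finite separator is obtained by evaluating the infinite one at the sampled neurons. They asked whether better separators exist in dimension three and above, and whether the gap between their bounds can be closed.

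We construct a better separator in every dimension by reweighting the sampled neurons. The factor $\log n$ then becomes $\log(1+\gamma\sqrt n)$. For example, the width drops to $O(\gamma^{-3/2})$ when $n=1/\gamma$, and to $O(\gamma^{-2})$ when $n=\gamma^{-2}$. The range $\gamma\sqrt n=O(1)$, in which the logarithm disappears, includes the memorization of random labels [JT20].

For large $n$ we close the gap from below. On some data sets, every network in the model of [MOSW22] needs $\Omega(\gamma^{-2}\log n)$ neurons just to represent the labels. Table 1 collects the bounds.

### 1.1 Related Work

**Width under a margin assumption.** The coupled initialization is due to Daniely [Dan20]. The closest work to ours is [MOSW22]. From it we take the setting and the observation that a large initial scale freezes all activations; see also [COB19]. Telgarsky [Tel22] trains both layers from a standard initialization under a corresponding margin assumption. He obtains width $O(\gamma^{-2}\log^2(n/\delta))$ for gradient flow and $O(\gamma^{-2}\log^2(t/\delta))$ for $t$ stochastic gradient steps. The latter bound is already independent of $n$ at fixed accuracy. Taheri and Thrampoulidis [TT23] obtain a $\gamma^{-4}$ dependence for smooth activations.

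**Discrepancy.** Our upper bound has the shape of Spencer's theorem [Spe85]. Discrepancy theory is known to give accurate short averages when their terms may be chosen [RR22], and thinning is known to reduce the discrepancy of a random sample [DFGR19]. We need a statement of this kind for random terms and bounded weights, with no logarithmic loss. Our proof borrows the use of Šidák's inequality from Gluskin [Glu89] and the projection of a Gaussian vector from Rothvoss [Rot17]. The quantity we bound is an $\ell_1$ variant of the offset complexity of [LRS15].

**Dimension reduction.** Our unconditional lower bound adapts the argument that a linear sketch with $m$ rows misestimates a norm by a factor $1\pm\gamma$ with probability $e^{-O(1+\gamma^2m)}$ [JW13, KMN11]. Larsen and Nelson [LN16] proved the corresponding statement for linear maps on a finite point set. An expression of the form $\gamma^{-2}\log(2+\gamma^2n)$ also occurs in the compression of inner products [AK17].

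**Roadmap.** Section 2 fixes the model, Section 3 states the results, Section 4 explains the proofs, and Section 5 discusses their scope. Appendices A–C contain tools and examples. The lower bounds are proved in Appendices D and F, and the upper bound in Appendix E.

## 2 Problem Formulation and Initialization Scheme

We use the setting of the formal logistic loss theorem of [MOSW22]. The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. With $\phi(u)=\max\{u,0\}$, the network of width $m$ is

$$f(W,x,a)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\phi(\langle w_s,x\rangle),\qquad f_i(W)=f(W,x_i,a).$$

**Definition 2.1 (Coupled initialization).** Let $m=2k$ and $\beta>0$. Draw $z_1,\dots,z_k\sim\mathcal N(0,I_d)$ independently. For $j\in[k]$ set $w_{j,0}=w_{j+k,0}=\beta z_j$, $a_j=1$ and $a_{j+k}=-1$.

### 2.1 Loss Function

Let $\ell(u)=\ln(1+e^{-u})$. Only the first layer is trained, by

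$$W_{t+1}=W_t-\nabla R(W_t),\qquad R(W)=\frac1n\sum_{i=1}^n\ell(y_if_i(W)),$$

with the convention $\phi'(u)=\mathbf 1[u>0]$. The linearized outputs and loss are

$$f_i^{(0)}(U)=\langle\nabla f_i(W_0),U\rangle,\qquad R^{(0)}(U)=\frac1n\sum_{i=1}^n\ell\big(y_if_i^{(0)}(U)\big).$$

The *margin at initialization*, in the normalization of [JT20, MOSW22], is

$$\hat\gamma=\max\Big\{\min_i y_if_i^{(0)}(U)\ :\ \|u_s\|_2\le m^{-1/2}\text{ for all }s\in[m]\Big\}.$$

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Our Results

**Assumption 3.1 (Margin $\gamma$ [JT20]).** There is a measurable $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(z)\|_2\le1$ everywhere, such that for all $i\in[n]$,

$$\mathbb E_{z\sim\mathcal N(0,I_d)}\big[y_i\langle\bar v(z),x_i\rangle\mathbf 1[\langle z,x_i\rangle>0]\big]\ge\gamma>0.$$

| Reference | Width | Statement |
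|---|---|---|
| [JT20] | $\tilde O(\gamma^{-8})$ | gradient descent succeeds |
| [MOSW22] | $O(\gamma^{-2}\log n)$ | gradient descent succeeds |
| Theorem 3.2 | $O(\gamma^{-2}\log(1+\min\{\gamma\sqrt n,1/\epsilon\}))$ | gradient descent succeeds |
| [MOSW22] | $\Omega(\gamma^{-1})$ | needed by every network |
| Theorem 3.3 | $\Omega(\gamma^{-2}\log\min\{n,1/\epsilon\})$ | needed by every network, $n\ge\gamma^{-5}$ |
| Theorem 3.4 | $\Omega(\gamma^{-1}\sqrt{n/\log n})$ | needed by the algorithm, $n\le\gamma^{-2}$ |
| Theorem 3.5 | $\Theta(\gamma^{-2}\log(1+\gamma\sqrt n))$ | threshold for $\hat\gamma\ge\gamma/2$ |

*Table 1: Worst case bounds over all dimensions, at constant failure probability.*

Our main result is the following upper bound.

**Theorem 3.2 (informal version of Theorem E.1).** Under Assumption 3.1, width

$$m=O\Big(\gamma^{-2}\log\big(1+\min\{\gamma\sqrt n,1/\epsilon\}\big)+\gamma^{-1}\log(1/\delta)\Big)$$

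suffices for gradient descent from a coupled initialization to reach loss $\epsilon$ in $O(\epsilon^{-1}\gamma^{-2}\log^2(1/\epsilon))$ iterations, with probability $1-\delta$.

The first lower bound makes no assumption on initialization, training or the size of the weights.

**Theorem 3.3 (informal version of Theorem D.1).** For small $\gamma$ and $n\ge\gamma^{-5}$, there are $n$ points with margin $\gamma$ on which every two-layer ReLU network with loss at most $\epsilon$ has width $\Omega(\gamma^{-2}\log\min\{n,1/\epsilon\})$.

In this range $\log(1+\gamma\sqrt n)=\Theta(\log n)$. Hence **the optimal width is $\Theta(\gamma^{-2}\log\min\{n,1/\epsilon\})$, and gradient descent attains it.** For zero classification error the optimal width is $\Theta(\gamma^{-2}\log n)$.

For small $n$, the new rate $\sqrt n/\gamma$ is nearly the true requirement of the algorithm.

**Theorem 3.4 (informal version of Theorem D.2).** For $n\le\gamma^{-2}$ and constant $\epsilon$, the conclusion of Theorem 3.2 fails on some data set if $m=o(\gamma^{-1}\sqrt{n/\log n})$.

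Finally, our separator is optimal throughout the parameter range.

**Theorem 3.5 (informal version of Lemma E.3 and Theorem F.1).** For all $n\ge3$, $\gamma\le1/40$ and $\delta<1/10$, the width needed to guarantee $\hat\gamma\ge\gamma/2$ with probability $1-\delta$ is $\Theta(M)$, where

$$M=M(n,\gamma,\delta):=\gamma^{-2}\ln(1+\gamma\sqrt n)+\gamma^{-1}\ln(1/\delta).$$

## 4 Technical Overview

### 4.1 Upper Bound

The separator of [JT20, MOSW22] assigns the direction $\bar v(z_j)$ to pair $j$. Its margins are $n$ empirical means of $k$ terms, with a uniform error of order $\sqrt{\log n/k}$. We allow each direction to be multiplied by a weight in $[-1,1]$.

By duality, good weights exist if no convex combination of the rows of a certain random matrix $A\in[-1,1]^{n\times k}$ has small $\ell_1$ norm. After symmetrization, it remains to bound

$$\mathbb E\max_{\|q\|_1\le1}\big(\langle A^\top q,g\rangle-\lambda\|A^\top q\|_1\big),\qquad g\sim\mathcal N(0,I_k),$$

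for a small constant $\lambda$.

We project $g$ onto the set of vectors of small discrepancy. The penalty absorbs all small coordinates of the residual. Few coordinates remain, but they depend on $g$ in a complicated way. The Maurey–Pisier inequality lets us replace them by fresh independent Gaussians. This gives the same problem on a random submatrix with far fewer columns. The resulting recursion is a contraction, so no logarithm is lost.

### 4.2 Lower Bounds

All our hard instances place the two classes on two parallels of the sphere, at angles $\alpha\mp10\gamma$ from a pole. The probability that a random neuron is active on both the pole and a given point is an affine function of this angle, which gives margin $\gamma$.

A finite network is positively homogeneous and sees only $m$ linear measurements of its input. To tell the parallels apart, it must in effect estimate a high-dimensional norm to relative accuracy $O(\gamma)$. It errs with probability at least $e^{-O(1+\gamma^2m)}$, and a large sample detects this for all networks simultaneously.

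For small $n$ we move both parallels towards the pole, taking $\alpha$ of order $\gamma\sqrt n$. Then only about an $\alpha$ fraction of the random neurons distinguishes between data points, while about $n$ such neurons are needed. This gives the rate $n/\alpha\approx\sqrt n/\gamma$.

## 5 Discussion

For $n\ge\gamma^{-5}$, our bounds settle the worst case width in the model of [MOSW22] up to a constant factor. For smaller $n$, the lower bounds concern the margin at initialization and the particular algorithm, and a factor $\sqrt{\log n}$ remains in Theorem 3.4.

Theorem 3.3 uses the absence of biases in the model, since its instance can be separated by an affine hyperplane. The exact dependence on $n$ for networks with biases remains open. Our upper bound keeps the large initial scale $\beta$ of [MOSW22]. We do not address their result for the squared loss.

# Appendix

## A Probability Tools

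Here $g,g'$ are independent standard Gaussian vectors in $\mathbb R^k$.

**Lemma A.1 (Šidák [Sid67]).** A centered Gaussian vector $(G_i)$ satisfies $\Pr[\max_i|G_i|\le u]\ge\prod_i\Pr[|G_i|\le u]$.

**Lemma A.2 (Talagrand [Tal96]).** For closed $K\subseteq\mathbb R^k$, we have $\mathbb E\operatorname{dist}(g,K)^2\le2\ln(1/\Pr[g\in K])$.

This is the Gaussian transportation inequality, applied to the law of $g$ conditioned on $K$.

**Lemma A.3 (Maurey–Pisier [Pis86]).** Let $F:\mathbb R^k\to\mathbb R^k$ be Lipschitz with $\mathbb EF(g)=0$, and let $DF$ be its almost everywhere defined Jacobian. For convex $\Psi\ge0$,

$$\mathbb E\Psi(F(g))\le\mathbb E\Psi\big(\tfrac\pi2DF(g)g'\big).$$

*Proof.* Let $g_u=g\sin u+g'\cos u$. Then $(g_u,\dot g_u)$ has the law of $(g,g')$. By Fubini's theorem, almost surely $F$ is differentiable at $g_u$ for almost every $u$. Hence $F(g)-F(g')=\int_0^{\pi/2}DF(g_u)\dot g_u\,du$. Apply Jensen's inequality first over $g'$ and then over $u$. ∎

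**Lemma A.4 (Symmetrization and contraction [LT91]).** Let $Z_j$ be i.i.d., let $s_j$ be independent uniform signs, and let $h$ range over a class of bounded functions. For 1-Lipschitz $\psi$,

$$\mathbb E\sup_h\sum_j\big(\mathbb E\psi(h(Z_j))-\psi(h(Z_j))\big)\le2\,\mathbb E\sup_h\sum_js_jh(Z_j).$$

If $\psi(0)=0$, the same holds with absolute values around both sums and $4$ in place of $2$. Replacing the signs by standard Gaussians costs a further factor $\sqrt{\pi/2}$.

**Lemma A.5 (Bousquet [Bou02]).** Let $\Gamma=\sup_h|\sum_{j\le k}h(Z_j)|$, for i.i.d. $Z_j$ and a separable class of centered functions with $|h|\le1$ and $\mathbb Eh^2\le v$. With probability at least $1-e^{-L}$,

$$\Gamma\le\mathbb E\Gamma+\sqrt{2L(kv+2\mathbb E\Gamma)}+L/3.$$

**Lemma A.6 (Uniform convergence, see [BLM13]).** For $n$ i.i.d. samples and a class of sets, consider the expected largest deviation between empirical and true probabilities.

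- It is at most $C\sqrt{\ln(2\Pi)/n}$ if the class cuts out at most $\Pi$ subsets of any $n$ points.
- It is at most $C\sqrt{p/n}$ if the class has VC dimension at most $p$.

Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$ and cut out at most $(n+1)^p$ subsets.

**Lemma A.7 (Bretagnolle–Huber and Pinsker, see [Tsy09]).** The overlap $\omega=\int\min\{dP,dP'\}$ of two probability measures satisfies

$$\omega\ge\tfrac12e^{-\mathrm{KL}(P\|P')},\qquad\omega\ge1-\sqrt{\mathrm{KL}(P\|P')/2}.$$

For every event $E$, we have $P(E)+P'(E^c)\ge\omega$.

## B Preliminaries

Write $\sigma_{ij}=\mathbf 1[\langle z_j,x_i\rangle>0]$. With $v_j=\frac{\sqrt m}2(u_j-u_{j+k})$, we have $f_i^{(0)}(U)=\frac1k\sum_j\sigma_{ij}\langle v_j,x_i\rangle$. In the definition of $\hat\gamma$, each $v_j$ ranges over the unit ball. The minimax theorem therefore gives

$$\hat\gamma=\min_{q\ge0,\ \sum_iq_i=1}\ \frac1k\sum_{j=1}^k\Big\|\sum_{i=1}^nq_iy_i\sigma_{ij}x_i\Big\|_2.\tag{1}$$

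The next lemma combines the freezing argument of [MOSW22] with the usual analysis of convex gradient descent.

**Lemma B.1.** Let $\beta\ge nT\sqrt m/(2\delta)$ and $V_t=W_t-W_0$. With probability at least $1-\delta$, the following hold.

1. For $t\le T$, the loss $R(W_t)$ equals $R^{(0)}(V_t)$ and is nonincreasing in $t$, and $\|V_t\|_F\le\sqrt{2T}$.
2. For every $U$, we have $\sum_{t=1}^TR(W_t)\le TR^{(0)}(U)+\frac12\|U\|_F^2$.

*Proof.* Since $|\ell'|\le1$, a neuron moves by at most $m^{-1/2}$ per step. A standard Gaussian lies in $[-u,u]$ with probability at most $u$. So, except with probability $nkT/(\beta\sqrt m)\le\delta$, all $|\langle\beta z_j,x_i\rangle|$ exceed $T/\sqrt m$, and no activation changes up to time $T$.

The coupling gives $f_i(W_0)=0$, so $f_i(W_t)=f_i^{(0)}(V_t)$. Thus $V_t$ follows gradient descent on $R^{(0)}$, started at $0$. This function is convex and 1-smooth, because $\|\nabla f_i(W_0)\|_F\le1$. With $G_t=\nabla R^{(0)}(V_t)$,

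$$R^{(0)}(V_{t+1})\le R^{(0)}(V_t)-\tfrac12\|G_t\|_F^2\le R^{(0)}(U)+\tfrac12\|V_t-U\|_F^2-\tfrac12\|V_{t+1}-U\|_F^2.$$

Summing proves the second claim. The first inequality gives monotonicity and $\sum_{t<T}\|G_t\|_F^2\le2\ln2$. The bound on $\|V_t\|_F$ follows by Cauchy–Schwarz. ∎

## C Examples

### C.1 Example 1: Two parallels

Let $\gamma\le1/40$ and $10\gamma\le\alpha\le1/2$. For $y\in\{\pm1\}$ put $\alpha_y=\alpha-10\gamma y\in[0,3/4]$ and $t_y=\tan\alpha_y$. Fix a unit vector $e_0$. Points with label $y$ have the form

$$x=\cos\alpha_y\,(e_0+t_y\theta),\qquad\theta\perp e_0,\quad\|\theta\|_2=1.\tag{2}$$

On $[0,3/4]$ we have $u\le\tan u\le4u/3$ and $\tan'u\le2$. Hence, if $\alpha\ge20\gamma$,

$$\alpha/2\le t_+\le t_-\le2\alpha,\qquad t_--t_+\le40\gamma.\tag{3}$$

**Lemma C.1.** Every data set of the form (2) satisfies Assumption 3.1.

*Proof.* Take $\bar v(z)=(\mathbf 1[\langle z,e_0\rangle>0]-1+\alpha/\pi)\,e_0$. The probability that $\langle z,e_0\rangle$ and $\langle z,x\rangle$ are both positive is $(\pi-\alpha_y)/(2\pi)$. The margin of $(x,y)$ is therefore

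$$y\cos\alpha_y\Big(\frac{\pi-\alpha_y}{2\pi}-\frac{\pi-\alpha}{2\pi}\Big)=\frac{10\gamma\cos\alpha_y}{2\pi}>\gamma.\qquad∎$$

### C.2 Example 2: Orthogonal directions on two parallels

Let $20\gamma\le\alpha\le1/2$. Take $\nu$ points of each label in (2), with $\theta=e_i$ for the $i$-th point, where $e_0,\dots,e_{2\nu}$ are orthonormal. Put

$$b_j=\langle z_j,e_0\rangle,\qquad\xi_{ij}=\big|\sigma_{ij}-\mathbf 1[b_j>0]\big|.$$

Let $\Phi$ be the standard normal distribution function. Given $b=(b_j)_j$, the $\xi_{ij}$ are independent Bernoulli variables with means $p_{j,y_i}$, where $p_{j,y}=\Phi(-|b_j|/t_y)$. Let $P_y$ be the conditional law of $\xi_i=(\xi_{ij})_{j\le k}$ for a point with label $y$.

**Lemma C.2.** The variable $u_j=|b_j|/t_-$ has density at most $2\alpha$. Moreover,

$$\mathbb E\sqrt{p_{j,-}}\le C\alpha,\qquad\mathbb E\,\mathrm{KL}(P_+\|P_-)\le Ck\gamma^2/\alpha.$$

*Proof.* The density of $|b_j|$ is at most $1$, so the density bound follows from (3). It gives $\mathbb E\sqrt{p_{j,-}}\le2\alpha\int_0^\infty\sqrt{\Phi(-u)}\,du$.

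Let $\eta=t_-/t_+-1\le80\gamma/\alpha$. Then $0\le p_{j,-}-p_{j,+}\le\eta u_j\Phi'(u_j)$ and $p_{j,-}\le1/2$. Bounding the divergence of each coordinate by its $\chi^2$ divergence,

$$\mathbb E\,\mathrm{KL}(P_+\|P_-)\le\sum_j\mathbb E\,\frac{2(p_{j,-}-p_{j,+})^2}{p_{j,-}}\le4k\alpha\eta^2\int_0^\infty\frac{u^2\Phi'(u)^2}{\Phi(-u)}\,du.$$

The integral is finite because $\Phi'(u)/\Phi(-u)=O(1+u)$. ∎

## D Lower Bounds

### D.1 Arbitrary networks

**Theorem D.1.** There are $c,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $n\ge\gamma^{-5}$, $\epsilon\in(0,1/10)$ and $N=\min\{n,1/\epsilon\}$. There are $n$ points satisfying Assumption 3.1 such that every network of width at most $c\gamma^{-2}\ln N$, with arbitrary real $W$ and $a$, has $y_if_i(W)\le0$ on at least a fraction $\frac15N^{-1/20}$ of them. In particular, $R(W)>\epsilon$.

*Proof.* Put $C_1=32000$, $c=1/(20C_1)$ and $m=\lfloor c\gamma^{-2}\ln N\rfloor$. We may assume $m\ge1$. By adding zero neurons and rescaling $a$, it suffices to treat width exactly $m$.

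Use Example 1 with $\alpha=1/2$ in dimension $d=2m+5$. Draw $y$ uniformly from $\{\pm1\}$, and independently draw $\theta$ uniformly from the unit sphere of $e_0^\perp$. By Lemma C.1, every sample satisfies Assumption 3.1.

**Part 1: one network.** Let $P$ be the orthogonal projection onto an $m$-dimensional subspace of $e_0^\perp$ that contains the components in $e_0^\perp$ of all the $w_s$. By homogeneity,

$$f(W,x,a)=\cos\alpha_y\cdot f(W,e_0+t_yX,a),\qquad X=P\theta.$$

So the sign of the output is a fixed function of $t_yX$.

The vector $X$ has density proportional to $(1-\|u\|_2^2)^{(m+2)/2}$ on the unit ball of $\mathbb R^m$. The variable $Y=\|X\|_2^2/(1-\|X\|_2^2)$ is a ratio $\chi_m^2/\chi_{m+4}^2$ of independent variables. Thus $\mathbb EY=m/(m+2)$ and $\mathbb EY^2=1$.

Let $s=1-(t_+/t_-)^2$. By (3) and $t_-\ge1/2$, we have $s\le160\gamma$, which is at most $1/2$ for small $\gamma_0$. Using $-\ln(1-s)\le s+s^2$ and $\ln(1+u)\ge u-u^2/2$ for $u\ge0$,

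$$\begin{aligned}\mathrm{KL}(t_+X\,\|\,t_-X)&=-\frac m2\ln(1-s)-\frac{m+2}2\,\mathbb E\ln(1+sY)\\&\le\frac m2(s+s^2)-\frac m2s+\frac{m+2}4s^2\ \le\ \frac54ms^2\ \le\ C_1\gamma^2m.\end{aligned}$$

Lemma A.7 now gives

$$\Pr[yf(W,x,a)\le0]\ge\tfrac14e^{-C_1\gamma^2m}\ge\tfrac14N^{-1/20}.\tag{4}$$

**Part 2: all networks.** On $n$ fixed labeled points, the neurons have at most $(n+1)^{md}$ joint activation patterns. Given the pattern, each $y_if_i$ is a linear function of $(a_sw_s)_s\in\mathbb R^{md}$. So at most $(n+1)^{2md}$ sets $\{i:y_if_i\le0\}$ occur.

We have $d\le7m$ and $m\le n^{2/5}\ln n$. By Lemma A.6, there is a sample of size $n$ on which the empirical error of every network is within

$$O\big(m\sqrt{\ln n/n}\big)=O\big(n^{-1/10}\ln^{3/2}n\big)$$

of its true error. Since $n\ge\gamma_0^{-5}$, for small $\gamma_0$ this is at most $\frac1{20}n^{-1/20}\le\frac1{20}N^{-1/20}$. Together with (4), this proves the first claim.

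Each error costs at least $\ln2$. Hence $R(W)\ge\frac{\ln2}5\epsilon^{1/20}$, which exceeds $\epsilon$ for $\epsilon<1/10$. ∎

### D.2 Gradient descent on few points

**Theorem D.2.** For every $L\ge1$ there are $c>0$ and $n_0$, depending only on $L$, with the following property. For even $n$ with $n_0\le n\le\gamma^{-2}$, there are $n$ points satisfying Assumption 3.1 such that, whenever

$$m\le c\gamma^{-1}\sqrt{n/\ln n},\qquad T\le L\gamma^{-2},\qquad\beta\ge5nT\sqrt m,$$

we have $\min_{t\le T}R(W_t)>1/10$ with probability at least $1/2$.

*Proof.* Use Example 2 with $\nu=n/2$ and $\alpha=\gamma\sqrt n/(30\sqrt L)$. This is admissible when $n_0\ge600^2L$. Note that $k\alpha\le cn/\sqrt{\ln n}$. Let $J=\{j:u_j\le\sqrt{6\ln n}\}$. Lemma C.2 gives

$$\mathbb E|J|\le5cn,\qquad\mathbb E\,\mathrm{KL}(P_+\|P_-)\le30Cc\sqrt L,$$

$$\mathbb E\sum_i\sum_{j\notin J}\xi_{ij}\le2nk\alpha\int_{\sqrt{6\ln n}}^\infty\Phi(-u)\,du\le\frac{2c}n.$$

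Given $b$, the restrictions $\xi_{i,J}\in\mathbb R^J$ are i.i.d. within each class. Take $c$ small and $n_0$ large. By Markov's inequality and Lemmas A.6 and A.7, the following hold together with probability at least $0.6$:

- $\xi_{ij}=0$ for all $i$ and all $j\notin J$;
- the overlap of $P_+$ and $P_-$ is at least $5/6$;
- in each class, the empirical frequency of every affine halfspace of $\mathbb R^J$ is within $1/12$ of its probability.

On this event, every affine function $h$ on $\mathbb R^J$ has $y_ih(\xi_{i,J})\le0$ for at least $(5/12-1/12)n=n/3$ indices.

For any matrix $V$, separating the contributions of $e_0$ and $e_i$ gives

$$f_i^{(0)}(V)=\cos\alpha_{y_i}\,h(\xi_{i,J})+\sin\alpha_{y_i}\,r_i,$$

where $h$ is affine and does not depend on $i$, and $|r_i|\le\|Ve_i\|_2$. Thus $\sum_ir_i^2\le\|V\|_F^2$. Since $\ell$ is 1-Lipschitz,

$$R^{(0)}(V)\ge\frac{\ln2}3-\frac{2\alpha\|V\|_F}{\sqrt n}.$$

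Apply Lemma B.1 with $\delta=1/10$. With total probability at least $1/2$, all $t\le T$ satisfy $R(W_t)\ge\frac{\ln2}3-\frac{2\sqrt2}{30}>\frac1{10}$. ∎

## E Upper Bound

**Theorem E.1.** There is an absolute constant $C$ with the following property. Suppose Assumption 3.1 holds, and let $\epsilon,\delta\in(0,1/10)$. Put $\rho=2\gamma^{-1}\ln(4/\epsilon)$ and $T=\lceil2\rho^2/\epsilon\rceil$. If $m=2k$ and

$$k\ge C\Big(\gamma^{-2}\ln\big(1+\min\{\gamma\sqrt n,1/\epsilon\}\big)+\gamma^{-1}\ln(1/\delta)\Big),\qquad\beta\ge\frac{nT\sqrt m}{2\delta},$$

then with probability at least $1-3\delta$,

$$R(W_T)\le\frac1T\sum_{t=0}^{T-1}R(W_t)\le\epsilon.$$

The values of $\rho$, $T$ and the step size are those of [MOSW22], and their value of $\beta$ is allowed.

We need three lemmas. For $A\in[-1,1]^{n\times k}$, $\lambda>0$ and $g\sim\mathcal N(0,I_k)$, define

$$\Psi_{A,\lambda}(h)=\max_{\|q\|_1\le1}\big(\langle A^\top q,h\rangle-\lambda\|A^\top q\|_1\big),\qquad G(A,\lambda)=\mathbb E\Psi_{A,\lambda}(g).$$

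The function $\Psi_{A,\lambda}$ is convex, and $0\le\Psi_{A,\lambda}(h)\le\|h\|_1$. We write $A_S$ for the submatrix with columns in $S$, and set $G=0$ when there are no columns.

**Lemma E.2.** With $N=n/\lambda^2$,

$$G(A,\lambda)\le\min\Big\{10\sqrt{k\ln(e+N/k)},\ 41\sqrt N\Big\}.$$

*Proof.* **Part 1: a recursion.** Fix $\Delta\ge0$, and let $K=\{h:\|Ah\|_\infty\le\Delta\}$. This set is closed, convex and symmetric. Let $\Pi_K$ be the Euclidean projection onto it. The residual $r(h)=h-\Pi_Kh$ is odd and 1-Lipschitz. So is the map $F$ with coordinates

$$F_j(h)=\operatorname{sgn}(r_j(h))\max\{|r_j(h)|-\lambda/2,\,0\}.$$

Write $h=\Pi_Kh+(r(h)-F(h))+F(h)$. The first summand contributes at most $\Delta$ to $\langle A^\top q,h\rangle$, and the second at most $\frac\lambda2\|A^\top q\|_1$. Therefore

$$\Psi_{A,\lambda}(h)\le\Delta+\Psi_{A,\lambda/2}(F(h)).$$

As $F$ is odd, $\mathbb EF(g)=0$. Lemma A.3 gives

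$$G(A,\lambda)\le\Delta+\mathbb E\,\Psi_{A,\lambda/2}\big(\tfrac\pi2DF(g)g'\big).$$

Let $S=\{j:|r_j(g)|\ge\lambda/2\}$, and let $I_S$ be the corresponding coordinate projection. For $j\notin S$, the function $F_j$ vanishes near $g$, so row $j$ of $DF(g)$ is zero. The operator norm of $DF(g)$ is at most $1$. Hence $DF(g)DF(g)^\top\preceq I_S$.

It follows that, given $g$, the vector $I_Sg'$ is distributed as $DF(g)g'$ plus an independent centered Gaussian vector. By Jensen's inequality, replacing $DF(g)g'$ by $I_Sg'$ can only increase the expectation above. Since $\|A^\top q\|_1\ge\|A_S^\top q\|_1$, we also have

$$\Psi_{A,\lambda/2}\big(\tfrac\pi2I_Sg'\big)\le\tfrac\pi2\Psi_{A_S,\lambda/\pi}(g'_S).$$

The set $S$ is independent of $g'$, and $|S|\lambda^2/4\le\|r(g)\|_2^2$. We conclude that

$$G(A,\lambda)\le\Delta+\frac\pi2\,\mathbb E\,G(A_S,\lambda/\pi),\qquad\mathbb E|S|\le\frac4{\lambda^2}\,\mathbb E\operatorname{dist}(g,K)^2.\tag{5}$$

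**Part 2: the first bound.** Let $H(k,N)=\sqrt{k\ln(e+N/k)}$ and $H(0,N)=0$. This function is increasing and concave in the real variable $k\ge0$.

Fix $n$ and $k_0$. Let $B$ be the supremum of $G(A,\lambda)/H(k,n/\lambda^2)$ over all $1\le k\le k_0$, all $A\in[-1,1]^{n\times k}$ and all $\lambda>0$. Since $G\le k$ and $H\ge\sqrt k$, the number $B$ is finite.

For any such $k,A,\lambda$, choose

$$p=\frac1{2+1600N/k},\qquad\Delta=\sqrt{2k\ln(1/p)}\le5H(k,N).$$

Each coordinate of $Ag$ has variance at most $k$, so its absolute value exceeds $\Delta$ with probability at most $e^{-\Delta^2/(2k)}=p$. Lemma A.1 gives $\Pr[g\in K]\ge(1-p)^n\ge e^{-2np}$. By Lemma A.2 and (5), $\mathbb E|S|\le16Np\le k/100$.

The definition of $B$ and concavity now give

$$G(A,\lambda)\le5H(k,N)+\frac\pi2B\,H(k/100,\pi^2N).$$

Moreover,

$$H(k/100,\pi^2N)^2\le\frac{1+\ln(100\pi^2)}{100}H(k,N)^2\le\frac{H(k,N)^2}{\pi^2}.$$

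Thus $B\le5+B/2$, so $B\le10$. This holds for every $k_0$.

**Part 3: the second bound.** Use (5) with $\Delta=0$. Then $K=\ker A$ and $\mathbb E\operatorname{dist}(g,K)^2=\operatorname{rank}A\le n$, so $\mathbb E|S|\le4N$. By Part 2 and concavity,

$$G(A,\lambda)\le5\pi H(4N,\pi^2N)=10\pi\sqrt{N\ln(e+\pi^2/4)}\le41\sqrt N.\qquad∎$$

**Lemma E.3.** Under Assumption 3.1, if $k\ge CM(n,\gamma,\delta)$ for a sufficiently large absolute constant $C$, then $\hat\gamma\ge\gamma/2$ with probability at least $1-\delta$.

*Proof.* Let $Z_j\in[-1,1]^n$ have coordinates $y_i\sigma_{ij}\langle\bar v(z_j),x_i\rangle$. These vectors are i.i.d., and each coordinate has mean at least $\gamma$. Let $A$ be the matrix with columns $Z_j$, and set $\lambda=1/120$. We first check that, for every outcome,

$$G(A,\lambda)\le k\gamma/120.\tag{6}$$

If $\gamma\sqrt n\le1$, then $k\gamma\ge C\sqrt n\ln2$, and the second bound of Lemma E.2 gives (6). If $\gamma\sqrt n>1$, then $k\ge\gamma^{-2}$, so

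$$\ln\big(e+n/(\lambda^2k)\big)\le\ln(e+120^2\gamma^2n)=O\big(\ln(1+\gamma\sqrt n)\big)=O(k\gamma^2/C),$$

and the first bound gives (6).

Define

$$Q=\{q:\|q\|_1\le1,\ \mathbb E|\langle q,Z_1\rangle|=\gamma\},\qquad\Gamma=\sup_{q\in Q}\big|\|A^\top q\|_1-k\gamma\big|.$$

Every probability vector $q$ has $\mathbb E|\langle q,Z_1\rangle|\ge\gamma$. So some multiple $sq$ with $0<s\le1$ lies in $Q$. Also, the $j$-th norm in (1) is at least $|\langle q,Z_j\rangle|$, because $\|\bar v(z_j)\|_2\le1$. Hence

$$k\hat\gamma\ge k\gamma-\Gamma.\tag{7}$$

For $q\in Q$ we have $\langle A^\top q,g\rangle\le\Psi_{A,\lambda}(g)+\lambda(k\gamma+\Gamma)$. The set $Q$ is symmetric and $4\sqrt{\pi/2}\le6$. So Lemma A.4 with $\psi=|\cdot|$, followed by (6), gives

$$\mathbb E\Gamma\le6\,\mathbb E\sup_{q\in Q}\langle A^\top q,g\rangle\le\frac{k\gamma}{20}+\frac{k\gamma+\mathbb E\Gamma}{20}.$$

Therefore $\mathbb E\Gamma\le2k\gamma/19\le k\gamma/8$.

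For $q\in Q$, the variable $|\langle q,Z_j\rangle|$ lies in $[0,1]$ and has mean $\gamma$, so its variance is at most $\gamma$. Apply Lemma A.5 with $L=\ln(1/\delta)\le k\gamma/40$. With probability at least $1-\delta$,

$$\Gamma\le k\gamma\big(\tfrac18+\tfrac14+\tfrac1{120}\big)<k\gamma/2.$$

The claim follows from (7). ∎

**Lemma E.4.** Under the hypotheses of Theorem E.1, with probability at least $1-2\delta$ there is $U$ with $\|U\|_F\le1$ and $R^{(0)}(\rho U)\le\epsilon/2$.

*Proof.* If $\hat\gamma\ge\gamma/2$, a maximizer $U$ in the definition of $\hat\gamma$ satisfies $\|U\|_F\le1$ and $R^{(0)}(\rho U)\le e^{-\rho\gamma/2}=\epsilon/4$. So Lemma E.3 settles the case $\gamma\sqrt n\le1/\epsilon$.

Otherwise, for the analysis only, draw a list $I$ of $n'=\lceil(16\rho/\epsilon)^2\rceil$ independent uniform indices from $[n]$. Let $R_I^{(0)}$ and $\hat\gamma_I$ refer to this subsample. We have $\ln(1+\gamma\sqrt{n'})=O(\ln(1+1/\epsilon))$. Lemma E.3, applied for each fixed $I$, therefore gives $\Pr[\hat\gamma_I<\gamma/2]\le\delta$.

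For a fixed initialization, Lemma A.4 and $\|\nabla f_i(W_0)\|_F\le1$ give

$$\mathbb E_I\sup_{\|U\|_F\le1}\big(R^{(0)}(\rho U)-R_I^{(0)}(\rho U)\big)\le\frac{2\rho}{\sqrt{n'}}\le\frac\epsilon8.$$

The supremum is nonnegative, as $U=0$ shows. So it is at most $\epsilon/4$ with probability at least $1/2$ over $I$. If this happens and $\hat\gamma_I\ge\gamma/2$, then the required $U$ exists.

Consequently, for each initialization without such a $U$, we have $\hat\gamma_I<\gamma/2$ with probability at least $1/2$ over $I$. These initializations therefore have total probability at most $2\delta$. ∎

*Proof of Theorem E.1.* With probability at least $1-3\delta$, the conclusions of Lemmas B.1 and E.4 both hold. Apply Lemma B.1 with the comparator $\rho U$. Since $R(W_0)=\ln2\le\rho^2/2$,

$$R(W_T)\le\frac1T\sum_{t=0}^{T-1}R(W_t)\le\frac\epsilon2+\frac{\rho^2/2+\ln2}T\le\frac\epsilon2+\frac{\rho^2}T\le\epsilon.\qquad∎$$

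## F On the Optimality of the Separator

**Theorem F.1.** For every $\zeta>0$ there is $c=c(\zeta)>0$ with the following property. Let $n\ge3$, $\gamma\le1/40$, $\delta\in(0,1/10)$ and $k\le cM(n,\gamma,\delta)$. Then there are $n$ points satisfying Assumption 3.1 for which $\Pr[\hat\gamma<\zeta\gamma]>\delta$.

*Proof.* Repeating points changes neither margin, so it suffices to use at most $n$ points.

**Part 1: $k<\ln(1/\delta)/(26\gamma)$.** Use Example 1 with $\alpha=10\gamma$. Take the positive point $e_0$ and the two negative points $\cos(20\gamma)e_0\pm\sin(20\gamma)e_1$.

A neuron has the same activation on all three points with probability $1-40\gamma/\pi\ge e^{-26\gamma}$. So all neurons do with probability greater than $\delta$. In that case, taking $q$ proportional to $(2\cos(20\gamma),1,1)$ in (1) shows that $\hat\gamma=0$.

**Part 2: $k\ge\ln(1/\delta)/(26\gamma)$.** Put $\kappa=k\gamma^2$. For $c\le1/52$, the two bounds on $k$ give

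$$\gamma/13\le\kappa\le2c\ln(1+\gamma\sqrt n).$$

Use Example 2 with $\nu=\lfloor n/2\rfloor\ge n/3$ and $\alpha=\min\{1/2,260\kappa\}\ge20\gamma$. Let $\omega$ be the overlap of $P_+$ and $P_-$.

Note that $\kappa/\alpha\le1+2\kappa$. By Lemma C.2, Lemma A.7 and Markov's inequality, there is an absolute constant $C_2$ such that, with probability at least $3/4$ over $b$,

$$\omega\ge e^{-C_2(1+\kappa)},\qquad t_-+\frac1k\sum_j\sqrt{p_{j,-}}\le C_2\alpha.\tag{8}$$

Fix such a $b$, and let $c\le1/(4C_2)$. Then $e^{C_2\kappa}\le\sqrt{1+\gamma\sqrt n}$. Since $\sqrt{1+u}\,\ln(1+u)\le u$ for $u\ge0$,

$$\frac\alpha{\omega\sqrt n}\le\frac{260\,\kappa\,e^{C_2(1+\kappa)}}{\sqrt n}\le520\,e^{C_2}c\gamma.\tag{9}$$

As $\alpha\ge20\gamma$, this also implies $\nu\omega\ge n\omega^2/3\ge32$ for small $c$.

Let $P_*=\min\{P_+,P_-\}/\omega$. Each $P_y$ is a mixture in which $P_*$ has weight $\omega$. We may therefore generate the patterns as follows. Mark each point independently with probability $\omega$. Draw $\xi_i$ from $P_*$ if $i$ is marked, and from the remaining component of $P_{y_i}$ otherwise.

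By Chebyshev's inequality, with probability at least $3/4$ each class has at least $r=\lceil\nu\omega/2\rceil$ marked points. Condition on such marks, and let $I$ consist of the first $r$ marked points of each class. Set $q_i=1/(2r\cos\alpha_{y_i})$ on $I$, and $q_i=0$ elsewhere. Since $\sum_iq_i\ge1$, Equation (1) gives

$$\hat\gamma\le\frac1k\sum_{j=1}^k\Big\|\frac1{2r}\sum_{i\in I}y_i\sigma_{ij}(e_0+t_{y_i}e_i)\Big\|_2.$$

In the $j$-th summand, the component orthogonal to $e_0$ has norm at most $t_-/\sqrt{2r}$. Since $\sum_{i\in I}y_i=0$, the coefficient of $e_0$ is $\pm\frac1{2r}\sum_{i\in I}y_i\xi_{ij}$. The patterns in $I$ are i.i.d. with law $P_*\le P_-/\omega$. So this coefficient has mean zero and variance at most $p_{j,-}/(2r\omega)$.

By (8) and (9), the conditional expectation of $\hat\gamma$ is at most

$$\frac{C_2\alpha}{\sqrt{2r\omega}}\le\frac{\sqrt3\,C_2\alpha}{\omega\sqrt n}\le\frac{\zeta\gamma}2,$$

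provided $c$ is small enough. Since $\hat\gamma\ge0$, Markov's inequality gives

$$\Pr[\hat\gamma<\zeta\gamma]\ge\tfrac34\cdot\tfrac34\cdot\tfrac12>\delta.\qquad∎$$
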